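# The Saturation Order of the Generalized Covering Radii of Reed-Muller Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized covering radii $R_1\le R_2\le\cdots$ of an $[n,k]$ code eventually reach the redundancy $n-k$. We ask for the least order $\tau$ at which this happens for the binary Reed-Muller code $RM(r,m)$. The bound of Langton and Raviv for chained codes gives $\tau\ge m-r$. We show that $\tau$ equals $\binom m{r+1}$ up to a factor $O(\log^3n)$ for all $r<m$, and up to an absolute constant factor when $r/m$ is sufficiently close to $0$ or $1$. For fixed $r\ge1$ we further show that $R_t=n-k-\Theta(m^{r+1}/t)$ whenever $2m\le t\le c_rm^{r+1}$, for some $c_r>0$. The bound for general $r$ comes with a cubic-time covering algorithm, which requires auxiliary sets of coordinates depending only on $r$, $m$ and $t$.

## I. Introduction

The $t$-th generalized covering radius $R_t$ of a linear code is the number of coordinates that must be changed, in the worst case, to turn $t$ given vectors into codewords, when all changes share one set of coordinates. It was introduced in [7] to measure the access cost of answering $t$ linear queries together. Interpolation on an information set shows that $R_t\le n-k$, and equality holds at $t=n-k$. We call the least $t$ with $R_t=n-k$ the *saturation order* $\tau$. It is the smallest batch size at which, in the worst case, no access can be saved.

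Langton and Raviv [14], extending Janwa and Lal [11], bounded $R_t$ for chained codes in terms of the jumps $d_i-d_{i-1}$ of the generalized Hamming weights. Their covering algorithm is linear in $t$, which makes large orders practical. However, their bound falls below $n-k$ only while $2^t$ is smaller than the largest jump. For binary $RM(r,m)$ this means $t<m-r$. Does the hierarchy really stop growing at about that point?

In general it continues much longer. We prove that
$$\frac{c}{m^3}\binom m{r+1}\le\tau(RM(r,m))\le\binom m{r+1}\qquad(0\le r<m),$$
with an absolute constant $c>0$. The factor $m^3$ can be removed when $\min(r,m-r)$ is at most a sufficiently small constant times $m$, and the upper bound is asymptotically exact when $m-r=o(m)$. The number $\binom m{r+1}$ is the logarithm of the *product* of all the jumps. For fixed $r\ge1$ we also find the rate of approach:
$$R_t(RM(r,m))=n-k-\Theta(m^{r+1}/t)\qquad(2m\le t\le c_rm^{r+1}).$$

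The generalized covering radii of Reed-Muller codes were studied in [8], asymptotically for constant $t$ and exactly for $r\in\{0,m-2,m-1,m\}$. For $r=1$, Carlet [6] obtained the redundancy bound in the language of vectorial Boolean functions and examined its tightness. The opposite extreme $R_t=t$ was characterized for general codes in [2]. All the earlier lower bounds on $\tau(RM(r,m))$ that we know of are $O(m)$.

The closest result concerns another family. Kane, Lovett and Rao [13] showed that the least $t$ for which the edges of $K_{N,N}$ can be labeled by $\mathbb F_2^t$ with no zero-sum cycle is $\Theta(N)$. By Lemma 1 below, this is the saturation order of the cut code of $K_{N,N}$.

The upper bound on $\tau$ follows from a relative generalized Hamming weight computed by Geil and Martin [10], and the lower bound on $R_t$ is the usual ball-covering bound. Our contribution is the opposite inequalities. We derive them from two criteria for arbitrary binary codes, given in Section III and applied in Section IV.

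## II. Preliminaries

All codes are binary and linear, and logarithms are in base $2$. For an $[n,k]$ code $C$ and $X\subseteq[n]$, let $C|_X$ be the projection of $C$ on $X$, and let $C^\perp(X)$ be the space of dual codewords supported in $X$. As codes on $X$ these are dual to each other, so
$$|X|=\dim C|_X+\dim C^\perp(X).\tag{1}$$
A nonzero codeword is *minimal* if no other nonzero codeword has its support inside that of the first. A code is *intersecting* if no two nonzero codewords have disjoint supports, or equivalently, if all nonzero codewords are minimal.

### A. Generalized covering radii

**Definition 1** [7]. A set $X\subseteq[n]$ is an *agreement set* for $V\in\mathbb F_2^{t\times n}$ if every row of $V$ coincides on $X$ with some codeword of $C$. The radius $R_t(C)$ is the least $R$ such that every $V\in\mathbb F_2^{t\times n}$ has an agreement set of size $n-R$.

**Definition 2.** The *gap* of $C$ is $\Delta_t(C)=n-k-R_t(C)$. Its *saturation order* is $\tau(C)=\min\{t\ge1:\Delta_t(C)=0\}$.

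The gap is nonnegative and nonincreasing in $t$ [7].

### B. Chained codes

The generalized Hamming weight $d_i$ is the least support size of an $i$-dimensional subcode [15], with $d_0=0$. A code is *chained* if nested subcodes attain all these minima.

**Theorem 1** [14]. *A chained code satisfies $R_t\le n-\sum_{i=1}^k\lceil(d_i-d_{i-1})/2^t\rceil$.*

### C. Reed-Muller codes

The code $RM(r,m)$ consists of the evaluations on $\mathbb F_2^m$ of the polynomials of degree at most $r$. It has length $n=2^m$, dimension $k=\rho(r,m)=\sum_{i\le r}\binom mi$, distance $2^{m-r}$, and dual $RM(m-r-1,m)$. We write $\Delta_t(r,m)$ and $\tau(r,m)$ for its parameters.

**Remark 1.** The code is chained, and for $0<r<m$ its jumps are those of $RM(r-1,m-1)$ followed by those of $RM(r,m-1)$ [14, 15]. By induction, the largest jump is $2^{m-r}$ and the product of the jumps is $2^{\binom m{r+1}}$.

We use three known results.

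**Theorem 2** [8, Props. 8, 9, 13]. *For $0<r<m$,*
$$\Delta_t(r,m)\ge\Delta_t(r-1,m-1)+\Delta_t(r,m-1).$$
*Moreover, $\tau(r,m)=\binom m{r+1}$ for $r\in\{0,m-2,m-1\}$.*

**Theorem 3** [15], see also [5]. *If $|X|\ge2^a$ for an integer $a\ge0$, then $\dim RM(r,m)|_X\ge\rho(r,a)$.*

**Theorem 4** [1, Thm. 1.5 with $\varepsilon=1/3$]. *There is an absolute constant $A$ such that, for $1\le\ell\le d-1<m/4$, at most $\exp(A\ell^4\rho(d-\ell,m-\ell))$ words of $RM(d,m)$ have weight at most $\frac23 2^{m-\ell}$.*

## III. The bounds and the algorithm

### A. A dual description

We say that $V$ *annihilates* $z$ if $Vz^{\mathsf T}=0$.

**Lemma 1.**

1. *$X$ is an agreement set for $V$ if and only if $V$ annihilates $C^\perp(X)$.*
2. *$\Delta_t(C)\ge g$ if and only if every $V\in\mathbb F_2^{t\times n}$ has an agreement set $X$ with $\dim C^\perp(X)\ge g$.*
3. *$t<\tau(C)$ if and only if every $V\in\mathbb F_2^{t\times n}$ annihilates a minimal word of $C^\perp$.*

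*Proof.* Part 1 is the duality between $C|_X$ and $C^\perp(X)$.

By (1), a set of size $k+g$ has $\dim C^\perp(X)\ge g$. Conversely, adding to $X$ a coordinate which increases $\dim C|_X$ leaves $C^\perp(X)$ unchanged. Hence an agreement set $X$ extends to one of size $k+\dim C^\perp(X)$. This proves part 2.

A nonzero space $C^\perp(X)$ contains a minimal word, and $C^\perp(\operatorname{supp}z)=\{0,z\}$ when $z$ is minimal. So part 3 follows from part 2 with $g=1$. ∎

The next lemma is a form of the ball-covering bound [8, Lemma 7].

**Lemma 2.** *If $t\ge2\log n$, then $\Delta_t(C)\le 2\min(k,n-k)(\log n)/t$.*

*Proof.* Put $\Delta=\Delta_t(C)$. A fixed set of size $k+\Delta$ is an agreement set for at most a $2^{-t\Delta}$ fraction of all $V$. Thus $2^{t\Delta}\le\binom n{k+\Delta}\le n^{\min(k,n-k)+\Delta}$, and the claim follows by taking logarithms. ∎

### B. The algorithm

The algorithm of [14] needs a chained generator matrix. Here that role is played by the following object.

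**Definition 3.** A *$(t,g)$-frame* for $C$ is a set $S\subseteq[n]$ with disjoint subsets $Y_1,\ldots,Y_g$, whose union we denote by $Y$, such that projection on $Y$ maps $C^\perp(S)$ bijectively onto a direct sum $Z_1\oplus\cdots\oplus Z_g$. Each $Z_i\subseteq\mathbb F_2^{Y_i}$ is required to be intersecting and of dimension greater than $t$.

> **Algorithm 1.** Input: a generator matrix of $C$, a $(t,g)$-frame with $g\ge1$, and $V\in\mathbb F_2^{t\times n}$.
>
> 1. For each $i\in[g]$, find a nonzero $z_i\in C^\perp(S)$ which vanishes on $Y\setminus Y_i$ and is annihilated by $V$.
> 2. Set $X\leftarrow(S\setminus Y)\cup\bigcup_i\operatorname{supp}z_i$.
> 3. While $\dim C|_X<k$, add to $X$ a coordinate which increases this dimension.
> 4. Return codewords which agree with the rows of $V$ on $X$.

**Theorem 5.** *Algorithm 1 runs in time $O(n^3)$ and returns codewords which agree with $V$ on $k+g$ common coordinates. In particular, a code with a $(t,g)$-frame has $\Delta_t\ge g$.*

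*Proof.* Step 1 imposes $t$ linear conditions on a space isomorphic to $Z_i$, so $z_i$ exists. Let $X$ be as in Step 2 and let $z\in C^\perp(X)$. Then $z|_{Y_i}\in Z_i$ is supported inside the support of $z_i|_{Y_i}$. Since $Z_i$ is intersecting, it equals $0$ or $z_i|_{Y_i}$. The projection on $Y$ is injective, so $z_1,\ldots,z_g$ is a basis of $C^\perp(X)$. By Lemma 1 and its proof, Step 3 produces an agreement set of size $k+g$.

For the running time, compute the reduced echelon basis of $C^\perp(S)$ with the coordinates of $Y$ placed first. Each of its rows meets exactly one $Y_i$. After multiplying by $V$, Step 1 consists of $g$ systems of size $t\times(t+1)$, where $gt\le n$. These computations and the remaining steps take $O(n^3)$ time by Gaussian elimination. ∎

### C. A bound from moments

A minimal dual word has weight at most $k+1$, so frames exist only for $t=O(k)$. Codes of low rate therefore need a second method. For $y\in\mathbb F_2^n$ and even $\ell\ge2$ put
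$$b(y)=\frac1n\sum_{j=1}^n(-1)^{y_j},\qquad \eta_\ell(C)=\big(\mathbb E_{f\in C}\,b(f)^\ell\big)^{1/\ell}.$$
By orthogonality of characters, $\eta_\ell(C)^\ell$ is the probability that the sum of $\ell$ independent uniform unit vectors lies in $C^\perp$.

We count zero-sum tuples and use Hölder's inequality to show that not all of them are degenerate. A similar strategy was used by Janzer [12] for cycles in graphs.

**Theorem 6.** *Let $w\ge4$ be even, let $\lambda>1$, and let $\ell_1,\ldots,\ell_{w/2}\ge2$ be even. Suppose that*
$$\sum_{i=1}^{w/2}\binom wi\big(\lambda\,\eta_{\ell_i}(C)\big)^{\min(i,\ell_i)}<1.\tag{2}$$
*If $k+t\le w\log\lambda$, then every $V\in\mathbb F_2^{t\times n}$ annihilates a minimal word of $C^\perp$ of weight $w$.*

*Proof.* Let $D$ be the span of $C$ and the rows of $V$. Choose independent uniform unit vectors $e_1,\ldots,e_w$, and write $e_I=\sum_{s\in I}e_s$. Let $E$ be the event $e_{[w]}\in D^\perp$, and let $E_I$ be the event $e_I\in C^\perp$. Since $w$ is even and $b(0)=1$,
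$$P:=\Pr[E]=\mathbb E_{y\in D}\,b(y)^w\ge2^{-(k+t)}\ge\lambda^{-w}.$$

Fix $I$ of size $i$, where $1\le i\le w/2$, and put $\ell=\ell_i$ and $h=\min(i,\ell)$. The quantity $M_s(y)=\mathbb E_{f\in C}|b(y+f)|^s$ depends only on the coset $y+C$. Hence
$$\Pr[E\cap E_I]=\mathbb E_{y\in D}\mathbb E_{f\in C}\,b(y+f)^i\,b(y)^{w-i}\le\mathbb E_{y\in D}\,M_i(y)M_{w-i}(y).$$
By Hölder's inequality $M_s(y)$ is log-convex in $s$. As $h\le i\le w/2$, this gives $M_iM_{w-i}\le M_hM_{w-h}$.

If $e$ is a sum of $\ell$ independent uniform unit vectors, then
$$M_\ell(y)=\mathbb E_e\big[(-1)^{y\cdot e}\,\mathbf 1_{e\in C^\perp}\big]\le\eta_\ell(C)^\ell.$$
Since $h\le\ell$, it follows that $M_h(y)\le\eta_\ell(C)^h$ for all $y$. Furthermore,
$$\mathbb E_{y\in D}M_{w-h}(y)=\mathbb E_{y\in D}|b(y)|^{w-h}\le P^{1-h/w}\le P\lambda^h.$$
Therefore $\Pr[E_I\mid E]\le(\lambda\eta_\ell(C))^h$.

On $E$, the events $E_I$ and $E_{[w]\setminus I}$ coincide. By (2), there is an outcome in $E$ for which no nonempty proper subset $I$ satisfies $E_I$. Taking $|I|=2$ shows that the $e_s$ are distinct. Thus $e_{[w]}$ is a minimal word of $C^\perp$ of weight $w$, and $V$ annihilates it. ∎

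## IV. Application to Reed-Muller codes

We first record the easy directions. We then construct frames for every degree $r$, and sharpen the result at low and at high rates.

### A. Where the gap vanishes

The first assertion below follows from [10, Eq. (7)]. We include a direct proof.

**Theorem 7.** *For $0\le r<m$ we have $\tau(r,m)\le\binom m{r+1}$. For $t\ge2m$ we have $\Delta_t(r,m)\le2m^2\binom m{r+1}/t$.*

*Proof.* Let the rows of $V$ be the monomials of degree $r+1$. Suppose $V$ annihilates a nonzero $z\in RM(r,m)^\perp$. Then $z$ is orthogonal to $RM(r+1,m)$, so each pointwise product $x_iz$ lies in $RM(r,m)^\perp$. The weight of $z$ is even, so its support contains two points, which differ in some coordinate $i$. Then $x_iz\notin\{0,z\}$, and $z$ is not minimal. Now apply Lemma 1.

The second assertion follows from Lemma 2, since unimodality of the binomial coefficients gives $\min(k,n-k)\le m\binom m{r+1}$. ∎

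### B. Frames for Reed-Muller codes

A *Tanner graph* is a bipartite graph whose sides are called variables and checks. Its code consists of the assignments to the variables which sum to zero around every check. We show that the code of any sufficiently small Tanner graph of maximum degree three can be obtained from $RM(r,m)^\perp$ by shortening and puncturing.

First we need a sparse intersecting code. The idea of appending pairwise sums to a good code is from [3].

**Lemma 3.** *There is an absolute constant $K$ such that, for every $t\ge1$, some Tanner graph with degrees at most $3$ and at most $Kt$ vertices has an intersecting code of dimension greater than $t$.*

*Proof.* By [9] there is a $\delta>0$ such that, for all large $N$ divisible by $6$, some code of length $N$, dimension at least $N/2$ and distance at least $\delta N$ has a parity-check matrix with $3N$ ones. Take such a code with $2t<N=O(t)$.

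Choose $\lceil2N/\delta^2\rceil$ independent uniform pairs $(i,j)\in[N]^2$. For each pair with $i\ne j$, append the coordinate $z_i+z_j$ to every codeword $z$. Two nonzero words with disjoint supports both get a $1$ in this coordinate if $i$ lies in the first support and $j$ in the second. They therefore remain disjoint with probability at most $(1-\delta^2)^{2N/\delta^2}\le e^{-2N}$. Since $4^Ne^{-2N}<1$, some choice gives an intersecting code. Its Tanner graph has $O(N)$ edges.

Replace each check of degree above $3$ by a chain of checks of degree $3$, using partial sums as new variables. Then replace each variable of degree above $3$ by a chain of copies joined by equality checks. The graph still has size $O(N)$. These operations only append linear functions of existing coordinates, so they preserve the dimension and the intersecting property. ∎

Let $L(m,r)$ be the Tanner graph whose variables are the $(r+1)$-subsets of $[m]$ and whose checks are the $r$-subsets, with adjacency given by inclusion.

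**Lemma 4.** *There is an absolute constant $\beta>0$ with the following property. Let $0\le r<m$, and let $H$ be a Tanner graph with degrees at most $3$ and at most $\beta\binom m{r+1}/m^3$ vertices. Then some subdivision of $H$ is an induced subgraph of $L(m,r)$, with the variables of $H$ placed on variables and its checks on checks.*

*Proof.* Complementation identifies $L(m,r)$ with $L(m,m-r-1)$ and exchanges the sides. Since $\binom mr\ge\binom m{r+1}$ for $r>(m-1)/2$, we may assume $r\le(m-1)/2$. For small $\beta$ the claim is trivial unless $r\ge3$ and $m\ge27$, so assume this too.

Add vertices and edges to make $H$ a $3$-regular bipartite multigraph with $N\le\beta\binom m{r+1}/m^3$ vertices on each side. Split its edges into three perfect matchings, colored $1,2,3$. It suffices to embed this multigraph with every edge properly subdivided, since the additions can then be removed by deleting vertices.

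*Construction.* Reserve seven elements of the ground set and name them $0,\ldots,6$. Write a set as $(x,Q)$, where the *tag* $Q$ is its reserved part. Let $L'=L(m-7,r-2)$ be built on the other elements. Give each vertex $u$ of $H$ a position $x_u\in L'$, of size $r-2$ if $u$ is a variable and $r-1$ if $u$ is a check.

For a check $u$, take the star with center $(x_u,\{0\})$ and leaves $(x_u,\{0,i\})$, $i=1,2,3$. For a variable $u$, take the vertices $(x_u,Q)$ with tags in the following tree, where braces are omitted:
$$\begin{aligned}
&456-45-145-14-014-01,\\
&456-56-256-25-025-02,\\
&456-46-346-36-036-03.
\end{aligned}$$
There are no other inclusions among these tags. In both cases we thus have an induced tree with its center on the correct side and with leaves $(x_u,\{0,i\})$. For each edge $uv$ of color $i$, choose a shortest path from $x_u$ to $x_v$ in $L'$, and give its vertices the tag $\{0,i\}$.

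Say that two paths *touch* if they contain equal or adjacent vertices. Suppose no two paths of the same color touch, so that in particular the positions are distinct. We claim that the chosen vertices induce a subdivision of $H$. Two adjacent chosen vertices share either their tag or their first component.

- If they share the tag, it must be some $\{0,i\}$, since every other tag occurs with first components of only one size. They then lie on the same shortest path and are consecutive on it.
- If they share the first component, one of the two tags has size $1$ or $3$. The common component is then some $x_u$, and both vertices belong to the induced tree at $u$.

*Choice of the paths.* Choose the positions independently and uniformly. Given the positions, choose the shortest paths independently and uniformly. Two paths of the same color are independent, and the law of each is invariant under permutations of the $m-7$ unreserved elements.

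A path has length $|x_u\triangle x_v|\le2r-3$, so it has fewer than $r$ vertices on each side of $L'$. If two paths touch, then some variable of one is adjacent to some check of the other, because each path has at least one edge. The graph $L'$ has at most $m\binom{m-7}{r-2}$ edges. Hence two paths of the same color touch with probability at most
$$p=2m\binom{m-7}{r-2}\cdot\frac r{\binom{m-7}{r-2}}\cdot\frac r{\binom{m-7}{r-1}}=\frac{2mr^2}{\binom{m-7}{r-1}}.$$
Since $m-r-5\ge m/3$,
$$\frac{\binom{m-7}{r-1}}{\binom m{r+1}}=\frac{r(r+1)(m-r-1)\cdots(m-r-5)}{m(m-1)\cdots(m-6)}\ge\frac{r^2}{243m^2},$$
and so $p\le486m^3/\binom m{r+1}$.

Each touching event involves four vertices of $H$, and each vertex is involved in $3(N-1)$ events. An event is mutually independent of all events which involve none of its vertices. For small $\beta$ we have $12eNp\le1$, and the Lovász local lemma [4] provides a choice with no touching event. ∎

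**Theorem 8.** *There is an absolute constant $c>0$ such that, for all $0\le r<m$ and $t\ge1$, the code $RM(r,m)$ has a $(t,g)$-frame with*
$$g=\left\lfloor\frac c{m^3t}\binom m{r+1}\right\rfloor.$$
*Consequently $\Delta_t(r,m)\ge g$ and $\tau(r,m)\ge c\binom m{r+1}/m^3$.*

*Proof.* Put $c=\beta/K$ and $C=RM(r,m)$. Let $H$ consist of $g$ disjoint copies of the graph of Lemma 3. Let $\widetilde H\subseteq L(m,r)$ be the induced subdivision given by Lemma 4, with variables $\mathcal V$ and checks $\mathcal U$. Identify the points of $\mathbb F_2^m$ with subsets of $[m]$, and put
$$S=\big(\mathcal V\cup\{x:|x|\le r\}\big)\setminus\mathcal U.$$

For $v\in\mathcal V$, the indicator $\chi_v$ of $\{x:x\subseteq v\}$ lies in $C^\perp$, because this set is a cube of dimension $r+1$. The points of size at most $r$ form an information set of $C$, so they support no nonzero dual word. It follows that the dual words supported in $\mathcal V\cup\{x:|x|\le r\}$ are exactly the sums
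$$z=\sum_{v\in\mathcal V}z(v)\chi_v,$$
with arbitrary values $z(v)$. At an $r$-set $u$, such a word has the value $\sum_{v\supset u}z(v)$. Hence projection on $\mathcal V$ maps $C^\perp(S)$ bijectively onto the code of $\widetilde H$.

The checks along a subdivided edge merely force its variables to be equal. Therefore projection on the original variables maps $C^\perp(S)$ bijectively onto the code of $H$. Taking $Y_i$ to be the original variables of the $i$-th copy gives the frame. Theorem 5 gives the bound on $\Delta_t$, and setting $t=\tau(r,m)$ gives the bound on $\tau$. ∎

### C. Low rates

To apply Theorem 6 we need a moment estimate. The argument below is that of Ben-Eliezer, Hod and Lovett [5], with the parameters left free. Put $\rho_j=\rho(r-1,m-2j)$ for $0\le j\le m/2$.

**Lemma 5.** *If $1\le r\le m/2$ and $1\le j\le m/2$, then $\eta_{2\rho_j}(RM(r,m))\le2^{(1-j)/2}$.*

*Proof.* Take $2\rho_j$ independent uniform points $(x_s,y_s)\in\mathbb F_2^{m-j}\times\mathbb F_2^j$. If the sum of their unit vectors lies in the dual code, then $\sum_sf(x_s)y_s=0$ for all $f\in RM(r-1,m-j)$. Given the $x_s$, this has probability $2^{-j\nu}$, where $\nu$ is the rank of the columns indexed by the $x_s$ in a generator matrix of $RM(r-1,m-j)$.

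By Theorem 3, a space of dimension less than $\rho_j$ contains fewer than $2^{m-2j}$ of the $2^{m-j}$ columns. Thus each of the first $\rho_j$ points fails to increase the rank with conditional probability at most $2^{-j}$. It follows that $\mathbb E\,2^{-j\nu}\le(2\cdot2^{-j})^{\rho_j}$. ∎

We make no attempt to optimize the constants in the next theorem.

**Theorem 9.** *If $1\le r\le2^{-15}m$, then $\tau(r,m)\ge\frac1{4000}\binom m{r+1}$.*

*Proof.* Put
$$J=\lfloor m/2\rfloor,\qquad a=\lfloor m/(4r)\rfloor,\qquad\lambda=2^{a/8},\qquad w=2\lfloor a\rho_a/8\rfloor.$$
Then $a\ge40$ and $a\rho_a/5\le w\le a\rho_a/4$. The entropy bound on binomial sums gives $\rho_0\le2^{m/32}$. By Lemma 5,
$$\lambda\eta_{2\rho_j}\le2^{-j/4}\qquad(a\le j\le J).$$

We verify (2). For $i>2\rho_a$ take $\ell_i=2\rho_a$. These terms total at most $2^w2^{-a\rho_a/2}\le2^{-10}$.

For $i\le2\rho_a$ take $\ell_i=2\rho_j$, where $j\in[a,J]$ is largest with $i\le2\rho_j$. We claim that $\rho_0/i\le2^{(j+1)/16}$. For $j=J$ this follows from $\rho_0\le2^{m/32}$. For $j<J$, apply Shearer's inequality [4] to the Hamming ball of radius $r-1$, whose projection on any $m-2j-2$ coordinates has size $\rho_{j+1}$. It gives
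$$i>\rho_{j+1}\ge\rho_0^{1-2(j+1)/m},$$
and the claim follows. As $w\le j\rho_0/4$ and $j\ge40$, the $i$-th term of (2) is at most
$$\Big(\frac{ew}i\,2^{-j/4}\Big)^i\le\Big(\frac{ej}4\,2^{(1-3j)/16}\Big)^i\le4^{-i}.$$
Hence (2) holds.

It remains to estimate $w\log\lambda-k$. We have $a\ge m/(5r)$. A random $(r-1)$-subset of $[m]$ meets a fixed $2a$-set with probability at most $2a(r-1)/m\le1/2$, so $\rho_a\ge\frac12\binom m{r-1}$. Thus
$$w\log\lambda\ge\frac{a^2\rho_a}{40}\ge\frac{m^2}{2000r^2}\binom m{r-1}\ge\frac1{2000}\binom m{r+1}.$$
Also $k\le2\binom mr\le\frac{8r}m\binom m{r+1}\le\frac1{4000}\binom m{r+1}$. Theorem 6 and Lemma 1 complete the proof. ∎

**Example 1.** For $r=1$ the columns of a generator matrix are distinct, so $\eta_2=2^{-m/2}$. For large $m$ take $w=2\lfloor m/4\rfloor$, $\lambda=2^{(m-w)/2-2}$ and all $\ell_i=2$. The sum in (2) is at most $w2^{-w/2}/4+1/16<1$. Therefore
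$$m^2/8-O(m)\le\tau(1,m)\le\binom m2.$$
In other words, every map $\mathbb F_2^m\to\mathbb F_2^t$ with $t\le m^2/8-O(m)$ agrees with some affine map at $m+2$ points, and this fails for $t=\binom m2$.

Repeated use of Theorem 6 gives the size of the gap.

**Theorem 10.** *For every $r\ge1$ there is a $c_r>0$ such that*
$$\Delta_t(r,m)\ge\lfloor c_rm^{r+1}/t\rfloor\qquad\text{for all }t\ge m>r.$$
*Hence $\Delta_t(r,m)=\Theta(m^{r+1}/t)$ for $2m\le t\le c_rm^{r+1}$, with constants depending only on $r$.*

*Proof.* We first find $a_r>0$ such that
$$\Delta_t(r,m)\ge\left\lfloor\frac{a_rm^{r+1}}{m^r+t}\right\rfloor\qquad(t\ge1,\ m>r).\tag{3}$$
Decreasing $a_r$ takes care of bounded $m$, so assume $m$ is large in terms of $r$. Let $C=RM(r,m)$, $j=\lfloor m/4\rfloor$, $\ell=2\rho_j=\Theta(m^{r-1})$ and $\lambda=2^{j/8}$. Let $w$ be the least even integer with $w\ge8(k+t)/j$, and put $g=\lfloor j\ell/(8w)\rfloor$. Since $4\le w=O((m^r+t)/m)$, it suffices to show that $\Delta_t\ge g$.

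Fix $V$. For $u=0,\ldots,g$ we construct an agreement set $X$ with $|X|=uw$ and $\dim C^\perp(X)=u$, starting from the empty set. Suppose $X$ is given and $u<g$. After subtracting codewords from the rows, we may assume that $V$ vanishes on $X$.

Let $C'=\{f\in C:f|_X=0\}$, viewed as a code of length $n$. Its index in $C$ is at most $2^{uw}\le2^{j\ell/8}$. As $\ell$ is even, $\eta_\ell(C')\le2^{j/8}\eta_\ell(C)$. Lemma 5 now gives
$$\lambda\eta_\ell(C')\le\theta:=2^{1/2-j/4}.$$
With all $\ell_i=\ell$, the sum (2) for $C'$ is at most $\sum_{i\ge1}(w\theta)^i+2^w\theta^\ell$. Since $g\ge1$, we have $w\le j\ell/8=O(m^r)$. So this sum is less than $1$ for large $m$, uniformly in $t$.

By Theorem 6, $V$ annihilates a minimal word of $C'^\perp$ whose support $T$ has size $w$. The unit vectors on $X$ belong to $C'^\perp$, so minimality gives $T\cap X=\emptyset$. By Lemma 1 the rows of $V$ agree on $T$ with words of $C'$. Both vanish on $X$, so $X\cup T$ is an agreement set. Finally,
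$$\dim C|_{X\cup T}=\dim C|_X+\dim C'|_T=\dim C|_X+w-1,$$
and (1) gives $\dim C^\perp(X\cup T)=u+1$. By Lemma 1, this proves (3).

We now use induction on $r$. For $r=1$ the theorem follows from (3), as $t\ge m$. Let $r\ge2$ and $\epsilon=2^{-r}c_{r-1}$. We may assume $m\ge2r$ by taking $c_r$ small. If $t\ge\epsilon m^r$, then (3) again suffices. Otherwise, repeated use of Theorem 2 gives
$$\Delta_t(r,m)\ge\sum_{m/2\le m'<m}\Delta_t(r-1,m')\ge\frac m3\left\lfloor\frac{\epsilon m^r}t\right\rfloor\ge\frac{\epsilon m^{r+1}}{6t}.$$
The matching upper bound is Lemma 2 with $k=O(m^r)$. ∎

### D. High rates

At high rates, random shortening alone produces a frame. The union bound below follows the one used for erasures in [1].

**Theorem 11.** *There is an absolute constant $B$ such that, if $d=m-r-1$ satisfies $0\le d\le m/4$, then*
$$\tau(r,m)\ge\Big(1-\frac{Bd}m\Big)\binom m{r+1}.$$

*Proof.* By Theorem 2 we may assume $d\ge2$. Let $C=RM(r,m)$, so that $C^\perp=RM(d,m)$. Put $\kappa_\ell=\rho(d-\ell,m-\ell)$. The identity $\binom{s-1}{i-1}=\frac is\binom si$ gives $\kappa_{\ell+1}\le(d/m)\kappa_\ell\le\kappa_\ell/4$.

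Assign each nonzero dual word of weight at most $n/3$ to class $\ell$, where $\ell\le d-1$ is largest such that its weight is at most $\frac232^{-\ell}n$. Assign the words of weight at least $2n/3$ to class $1$. These are the complements of the words of weight at most $n/3$. By Theorem 4, class $\ell$ has at most $2\exp(A\ell^4\kappa_\ell)$ words. Each has weight at least $2^{-\ell}n/3$, where for $\ell=d-1$ we use the minimum distance.

Choose $\sigma=B\kappa_1$ independent uniform coordinates, where $B$ is a large integer. As $\sigma\ge B4^{\ell-1}\kappa_\ell$, the expected number of classified words vanishing on all of them is at most
$$\sum_{\ell=1}^{d-1}2\exp\big(\kappa_\ell(A\ell^4-B2^\ell/12)\big)\le\sum_{\ell\ge1}2e^{-2\ell}<1.$$
Fix a choice with no such word, and let $S$ be the set of unchosen coordinates. All nonzero weights in $C^\perp(S)$ lie strictly between $n/3$ and $2n/3$, so this code is intersecting. Its dimension is at least $\kappa_0-\sigma$.

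Thus $Y_1=S$ gives a $(t,1)$-frame for every $1\le t<\kappa_0-\sigma$, and Theorem 5 yields $\tau(r,m)\ge\kappa_0-\sigma\ge(1-Bd/m)\kappa_0$. The claim is trivial if $Bd\ge m$, and otherwise follows from $\kappa_0\ge\binom m{r+1}$. ∎

**Remark 2.** Theorems 2, 7, 9 and 11 give $\tau(r,m)=\Theta\big(\binom m{r+1}\big)$ when $\min(r,m-r)\le\gamma m$, for an absolute constant $\gamma>0$. For the remaining degrees, Theorems 7 and 8 leave a factor $O(m^3)$. We do not know whether it can be removed, nor whether $\tau(1,m)$ is asymptotic to $\binom m2$.

## References

[1] E. Abbe, A. Shpilka and A. Wigderson, "Reed-Muller codes for random erasures and errors," *IEEE Trans. Inf. Theory*, 2015. Numbering as in arXiv:1411.4590.

[2] G. N. Alfarano, G. Marino, A. Neri and R. Trombetti, "A geometric approach to generalized covering radii of linear codes," arXiv:2606.16669, 2026.

[3] N. Alon, A. Bishnoi, S. Das and A. Neri, "Strong blocking sets and minimal codes from expander graphs," *Trans. Amer. Math. Soc.*, 2024.

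[4] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.

[5] I. Ben-Eliezer, R. Hod and S. Lovett, "Random low-degree polynomials are hard to approximate," *Comput. Complexity*, 2012.

[6] C. Carlet, "Bounds on the nonlinearity of differentially uniform functions by means of their image set size, and on their distance to affine functions," *IEEE Trans. Inf. Theory*, 2021.

[7] D. Elimelech, M. Firer and M. Schwartz, "The generalized covering radii of linear codes," *IEEE Trans. Inf. Theory*, 2021.

[8] D. Elimelech, H. Wei and M. Schwartz, "On the generalized covering radii of Reed-Muller codes," *IEEE Trans. Inf. Theory*, 2022. Numbering as in arXiv:2107.09902.

[9] R. G. Gallager, *Low-Density Parity-Check Codes*, MIT Press, 1963.

[10] O. Geil and S. Martin, "Relative generalized Hamming weights of $q$-ary Reed-Muller codes," arXiv:1407.6185.

[11] H. Janwa and A. K. Lal, "On generalized Hamming weights and the covering radius of linear codes," in *Proc. AAECC*, 2007.

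[12] O. Janzer, "Rainbow Turán number of even cycles, repeated patterns and blow-ups of cycles," *Israel J. Math.*, 2023.

[13] D. Kane, S. Lovett and S. Rao, "The independence number of the Birkhoff polytope graph, and applications to maximally recoverable codes," arXiv:1702.05773.

[14] B. Langton and N. Raviv, "A generalized covering algorithm for chained codes," arXiv:2305.05157, 2023.

[15] V. K. Wei, "Generalized Hamming weights for linear codes," *IEEE Trans. Inf. Theory*, 1991.
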